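# MINIMAX BIAS IN ESTIMATING MEAN-SQUARED PREDICTION ERROR WHEN NESTED ERRORS ARE ONLY CONDITIONALLY INDEPENDENT

Claude

*Autonomous unpublished manuscript*

Hall and Maiti estimate the mean-squared error of the empirical best linear unbiased predictor with bias $O(n^{-2})$, for $n$ clusters, assuming that cluster effects and unit errors are totally independent. We find the least attainable bias when the errors are only conditionally independent and identically distributed within clusters. We assume bounded cluster sizes, a regular design, bounded moments of each order, and variance components bounded away from zero. If the cluster of interest has $m$ observations and a fixed number $L$ of clusters have more, then the minimax bias over a contamination neighborhood of any such model has exact order $n^{-\tau}$, where $\tau=(L+1)(\lfloor m/2\rfloor+1)-1$. A positive, root-$n$ consistent estimator attains this order. In particular, second-order unbiased estimation is possible for all clusters if and only if at least one cluster has four or more observations. For binary data without covariates, with $m$ odd and many clusters of size $m$, we also find the minimax constant.

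## 1. Introduction

Small-area predictions are usually published together with estimates of their mean-squared error. With $n$ areas, or clusters, the naive estimate has bias of order $n^{-1}$. An estimator with bias $o(n^{-1})$ is called second-order unbiased.

Hall and Maiti [7] obtained bias $O(n^{-2})$ in the nested-error regression model without specifying either error distribution. Their double bootstrap needs only second and fourth moments. It does assume that cluster effects and unit errors are totally independent, so that the response distributions in different clusters have the same shape. This excludes binary responses, counts, and responses whose spread varies from cluster to cluster in an unknown way. The best linear unbiased predictor, or BLUP, needs no such assumption.

In this article we ask how far bias can be reduced when each cluster draws its observations from its own random distribution. We treat the empirical BLUP of [7] with unit scale factors, bounded cluster sizes, a regular design, moments of all orders and variance components bounded away from zero. Suppose the cluster of interest has size $m$ and a fixed number $L$ of clusters are strictly larger. Then the least attainable maximum bias is of order $n^{-\tau}$, where

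$$\tau=(L+1)(\lfloor m/2\rfloor+1)-1. \tag{1.1}$$

The lower bound applies to every estimator, whatever its variance. It holds in arbitrarily small contamination neighborhoods, including those of the normal model.

Formula (1.1) has three consequences. First, if no cluster has more than three observations, then no method is second-order unbiased for the largest clusters. For triples, the design simulated in [7], we exhibit a dependent model whose data have exactly the distribution of an independent model, but whose mean-squared error differs at order $n^{-1}$. Second, a single cluster of size four restores the rate $n^{-2}$ for every cluster in the survey. Third, $n^{-2}$ is the optimal rate precisely when the cluster is a largest one and has four or five observations.

Second-order theory under parametric assumptions was developed by Prasad and Rao [15], Jiang, Lahiri and Wan [9] and Das, Jiang and Rao [4]. Kleffe and Rao [11] allowed random error variances. Lahiri and Rao [13] and Chen, Lahiri and Rao [3] relaxed normality in area-level models, and Sugasawa and Kubokawa [18] treated nonnormal nested errors with parametric variance functions. The model used here is that of credibility theory [2], with covariates added; see also Ghosh and Lahiri [6]. We are not aware of earlier work that determines the attainable bias in it.

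Several of our tools are borrowed. That expectations are polynomials along lines of distributions goes back to Halmos [8]. The link between bias and polynomial approximation is used by Paninski [14] and Jiao and Han [10], and bias correction by Taylor expansion with split samples appears in [10, 12]. It is also known that groups of bounded size need not identify a mixing law; see Vandermeulen and Scott [19]. What is new is the identification of the first term of the mean-squared error that a given design cannot estimate, and the proof that it does not vanish.

## 2. Methodology

**2.1. Model.** Let $F_1,\dots,F_n$ be independent random distributions on the line, with common law $P$. Given these, let the $Z_{ij}$ be independent, with $Z_{ij}$ drawn from $F_i$. We observe

$$Y_{ij}=X_{ij}'\beta+Z_{ij},\qquad 1\le i\le n,\quad 1\le j\le n_i, \tag{2.1}$$

where the $X_{ij}$ are fixed $r$-vectors and $r\geq0$. Put $\mu=EZ_{ij}$, $U_i=\int z\,dF_i(z)-\mu$ and $V_{ij}=Z_{ij}-\mu-U_i$. Then

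$$Y_{ij}=\mu+X_{ij}'\beta+U_i+V_{ij}=x_{ij}'b+e_{ij},$$

where $x_{ij}=(1,X_{ij}')'$, $b=(\mu,\beta')'$ and $e_{ij}=U_i+V_{ij}$.

The $U_i$ and $V_{ij}$ are centered and uncorrelated, with variances $\sigma_U^2$ and $\sigma_V^2$. The means and covariances are therefore those of the usual nested-error model [1]. The model of [7], with scale factors $s_{ij}=1$, is the case where all the $F_i$ are translates of one distribution. Bars denote averages within a cluster, and the quantity to be predicted is $\Theta_i=\bar x_i'b+U_i$.

**2.2. Formulae for predictors.** Let $N=\sum_i n_i$. Let $\mathrm{SSE}_1$ be the residual sum of squares from regressing $Y_{ij}-\bar Y_i$ on $X_{ij}-\bar X_i$, and $\mathrm{SSE}_2$ that from regressing $Y_{ij}$ on $x_{ij}$. We use the estimators of [7, 17], keeping the intercept in the second regression:

$$\hat\sigma_V^2=\frac{\max(\mathrm{SSE}_1,n^{-2})}{N-n-r},\qquad \hat\sigma_U^2=\max\Big\{\frac{\mathrm{SSE}_2-(N-r-1)\hat\sigma_V^2}{K},\,0\Big\}. \tag{2.2}$$

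Here $K=N-\sum_i n_i^2\bar x_i'(\sum_{j,l}x_{jl}x_{jl}')^{-1}\bar x_i$. Without the two truncations these estimators are unbiased, a property that depends only on means and covariances.

Put $\hat\rho_i=\hat\sigma_U^2/(\hat\sigma_U^2+\hat\sigma_V^2/n_i)$, and let $\hat b$ be the generalized least-squares estimator based on (2.2). The empirical BLUP is

$$\widehat\Theta_i=\bar x_i'\hat b+\hat\rho_i(\bar Y_i-\bar x_i'\hat b).$$

Give the cluster of interest the label 1, and write

$$m=n_1,\qquad k=\lfloor m/2\rfloor,\qquad L=\#\{j:n_j>m\},\qquad \mathrm{MSE}=E(\widehat\Theta_1-\Theta_1)^2.$$

For a class $\mathcal P$ of pairs $(\beta,P)$, the minimax bias is

$$B_n=\inf_{\widehat{\mathrm{MSE}}}\ \sup_{\mathcal P}\big|E(\widehat{\mathrm{MSE}})-\mathrm{MSE}\big|.$$

The infimum is over all estimators that are integrable throughout $\mathcal P$. Randomized estimators are covered by taking expectations given the data.

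**2.3. Expansion of MSE.** Let $q_j$ be the vector with components

$$\frac nN\sum_l e_{jl}^2,\qquad \frac n{N-n}\sum_l(e_{jl}-\bar e_j)^2,\qquad \sum_l(X_{jl}-\bar X_j)e_{jl},\qquad 1(n_j=d)\,\bar x_j\bar e_j,$$

where $d$ runs over the possible cluster sizes. Write $S=n^{-1}\sum_jq_j=(T,W,\Lambda)$, with $\Lambda$ collecting the components that are linear in the errors. Put $\sigma=(\sigma_U^2,\sigma_V^2)$, $\xi_j=q_j-Eq_j$ and

$$s_0=ES=(\sigma_U^2+\sigma_V^2,\ \sigma_V^2,\ 0).$$

The prediction error is $G-U_1$, where $G=\widehat\Theta_1-\bar x_1'b$. We show in Section 5.1 that, for $S$ near $s_0$,

$$G=A_n(S)+\rho_n(S)\,\bar e_1, \tag{2.3}$$

where $A_n$ and $\rho_n$ are known smooth functions.

Fix an integer $0\le\ell\le L$ and a set $J$ of $\ell$ clusters of size greater than $m$. Put $\tau=k+\ell(k+1)$, which agrees with (1.1) when $\ell=L$. The *width* of a monomial $e^\alpha=\prod e_{jl}^{\alpha_{jl}}$ in cluster $j$ is the number of indices $l$ with $\alpha_{jl}>0$. Call the monomial *saturated* if it has width $m$ in cluster 1 and width at least $m+1$ in every cluster of $J$.

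Let $e_{1,m+1}$ be the error of a further, unobserved draw from $F_1$. Then

$$E(U_1e^\alpha)=E(e_{1,m+1}e^\alpha).$$

The right-hand side factorizes over clusters, and each factor depends only on the multiset of positive exponents in that cluster. If the width in cluster 1 is less than $m$, an unused observation of that cluster can replace $e_{1,m+1}$. If the width in some $j\in J$ is at most $m$, clusters 1 and $j$ can exchange roles. Hence

$$E(U_1e^\alpha)=E(e^{\alpha'})\quad\text{whenever $e^\alpha$ is not saturated}, \tag{2.4}$$

where $e^{\alpha'}$ involves only sampled units.

Saturated monomials first arise in the polynomial

$$\Psi=\frac{(\xi_1\cdot\nabla)^k}{k!}\prod_{j\in J}\frac{(\xi_j\cdot\nabla)^{k+1}}{(k+1)!}\,(A_n+\bar e_1\rho_n)(s_0), \tag{2.5}$$

where $\nabla$ acts on the argument of $A_n$ and $\rho_n$. Let $\Psi^\circ$ be the sum of its saturated terms. We prove in Section 5.2 that

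$$\mathrm{MSE}=\psi_n(\sigma)+\sum_\alpha\phi_\alpha(\sigma)E(e^\alpha)-2n^{-\tau}E(U_1\Psi^\circ)+O(n^{-\tau-1}). \tag{2.6}$$

Here $\psi_n$ and the $\phi_\alpha$ are known smooth functions. The monomials have bounded degree and involve only sampled units.

**2.4. Estimators of MSE.** Let $\Omega$ be a compact box that contains all possible values of $\vartheta=(b,\sigma)$, and on which both variances are positive. The first two parts of (2.6) are sums of terms $Ef(\vartheta)$, where

$$f(\vartheta)=\psi_n(\sigma)\qquad\text{or}\qquad f(\vartheta)=\phi_\alpha(\sigma)\prod_{j,l}(Y_{jl}-x_{jl}'b)^{\alpha_{jl}}.$$

For each such $f$, divide the clusters not appearing in it into $2\tau+2$ groups, as specified in Section 5.3. From these compute independent unbiased estimators $\hat\vartheta_0,\dots,\hat\vartheta_{2\tau+1}$, using ordinary least squares and the untruncated form of (2.2). Let $\tilde\vartheta$ be the point of $\Omega$ nearest to $\hat\vartheta_0$. Following [10, 12], put

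$$\hat f=\sum_{p=0}^{2\tau+1}\frac1{p!}\,\nabla^pf(\tilde\vartheta)[\hat\vartheta_1-\tilde\vartheta,\dots,\hat\vartheta_p-\tilde\vartheta]. \tag{2.7}$$

Let $\widetilde{\mathrm{MSE}}$ be the sum of the $\hat f$. We shall show that

$$E(\widetilde{\mathrm{MSE}})-\mathrm{MSE}=2n^{-\tau}E(U_1\Psi^\circ)+O(n^{-\tau-1}). \tag{2.8}$$

Our positive estimator is $\widetilde{\mathrm{MSE}}_+=\max(\widetilde{\mathrm{MSE}},n^{-1})$. It is constructed to attain the optimal order, and we make no claim about its small-sample performance.

## 3. Numerical properties

The values in this section follow from Sections 4 and 5 and involve no simulation. Table 1 gives the exponent (1.1). In a survey of triples, for instance, one additional observation changes the least attainable bias from order $n^{-1}$ to $n^{-2}$ for the cluster that receives it, and to $n^{-3}$ for every other cluster.

**Table 1.** *Exponent $\tau$ of the minimax bias*

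| Cluster size $m$ | $L=0$ | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|---|
| 2 or 3 | 1 | 3 | 5 | 7 |
| 4 or 5 | 2 | 5 | 8 | 11 |
| 6 or 7 | 3 | 7 | 11 | 15 |

When every $n_i=3$, formula (2.8) and Lemma 3 below give

$$\mathrm{MSE}=E(\widetilde{\mathrm{MSE}})-\frac{2(\sigma_U^2+\sigma_V^2)}{n(3\sigma_U^2+\sigma_V^2)^2}\,E(U^4)+O(n^{-2}). \tag{3.1}$$

The distribution of the data determines $E(\widetilde{\mathrm{MSE}})$ and the two variances. The next two examples show that it need not determine $E(U^4)$.

*Example 1: undetectable dependence.* Let $g(v)=\frac14\exp(-|v|/2)$, and let $F_i$ have density

$$\tfrac12(1+U_i)\,g(z-1)+\tfrac12(1-U_i)\,g(z+1).$$

Since $g(z\pm1)\le 3g(z\mp1)$, this is a density with mean $U_i$ whenever $|U_i|\le2$. The law of a triple depends on the law of $U_i$ only through its first three moments.

If $U_i=\pm1$ with equal probabilities, we have a totally independent model with Laplace errors, $\sigma_U^2=1$ and $\sigma_V^2=8$. If $U_i=-2,0,2$ with probabilities $\frac18,\frac34,\frac18$, the data have exactly the same law, but $E(U^4)$ is 4 instead of 1. By (3.1), every estimator that is second-order unbiased in the first model has bias

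$$\frac{54}{121\,n}+o(n^{-1})$$

in the second. No diagnostic can distinguish the two models.

*Example 2: binary triples.* Take $r=0$, and let $F_i$ be Bernoulli with mean $\Theta_i$. In one model let $\Theta_i=\frac14,\frac34$ with equal probabilities. In the other let $\Theta_i=0,\frac12,1$ with probabilities $\frac18,\frac34,\frac18$. The data again have the same law, with $\sigma_U^2=\frac1{16}$ and $\sigma_V^2=\frac3{16}$, while $E(U^4)$ is $\frac1{256}$ or $\frac1{64}$.

The mean-squared errors differ by $(24n)^{-1}+O(n^{-2})$. Every estimator therefore has absolute bias at least $(48n)^{-1}+O(n^{-2})$ in one of the models. Theorem 3 shows that the constant $1/48$ is sharp.

## 4. Theoretical properties

**4.1. Order of the minimax bias.** The design may change with $n$, but $r$, $m$ and the class $\mathcal P$ are fixed. We use the following conditions.

(a) $2\le n_i\le C_1$ and $\|X_{ij}\|\le C_1$. If $r\geq1$, the least eigenvalue of $n^{-1}\sum_{i,j}(X_{ij}-\bar X_i)(X_{ij}-\bar X_i)'$ is at least $1/C_1$.

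(b) On $\mathcal P$ we have $\|\beta\|\le C_2$ and $\min(\sigma_U^2,\sigma_V^2)\ge1/C_2$. Also, $\sup_{\mathcal P}E|Z_{11}|^q<\infty$ for each $q\ge1$.

(c) There are $\beta_0$, $P_0$, $\eta\in(0,1)$ and a nondegenerate bounded interval $\mathcal I$ such that $\mathcal P$ contains $(\beta_0,(1-\eta)P_0+\eta P_1)$ whenever $P_1$ is concentrated on two-point distributions on $\mathcal I$.

Condition (a) holds almost surely, for large $n$, when the sizes are bounded and at least 2, and the covariates are independent copies of a bounded vector with nonsingular covariance. If $P_0$ has all moments finite and positive variance components, then the neighborhood in (c) itself satisfies (b). For instance, $P_0$ may be the normal nested-error model, and $\eta$ may be as small as desired.

**THEOREM 1.** *Assume* (a) *and* (b). *Fix $\ell\ge0$, suppose that $L\ge\ell$, and put $\tau=(\ell+1)(k+1)-1$. Then, uniformly on $\mathcal P$ and for each $q\ge1$,*

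$$E(\widetilde{\mathrm{MSE}}_+)-\mathrm{MSE}=O(n^{-\tau}),\qquad E\big|\widetilde{\mathrm{MSE}}_+-\mathrm{MSE}\big|^q=O(n^{-q/2}).$$

**THEOREM 2.** *Assume* (a)–(c). *Let $L$ be fixed and let $\tau$ be given by* (1.1). *Then there are constants $0<c<C<\infty$ such that, for all large $n$,*

$$c\,n^{-\tau}\le B_n\le C\,n^{-\tau}.$$

Both theorems are uniform over the designs satisfying their hypotheses. If $L\to\infty$, Theorem 1 shows that $B_n$ decreases faster than any power of $n$; we do not determine its exact order in that case. Theorem 1 applies in particular to independent errors. The lower bound in Theorem 2 uses dependent errors, and so it limits extensions of [7] beyond total independence.

The lower bound also depends on the standard practice of including cluster 1 when parameters are estimated. To see this, take $r=0$ and a predictor $u+v\bar Y_1$ with square-integrable coefficients computed from the other clusters. If $s_1^2$ is the sample variance in cluster 1, then $\{u+(v-1)\bar Y_1\}^2+(2v-1)s_1^2/m$ is exactly unbiased for its mean-squared error.

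**4.2. The constant for binary data.** Let $r=0$ and let $F_i$ be Bernoulli with mean $\Theta_i$. The intraclass correlation is $\kappa=\sigma_U^2/\{\mu(1-\mu)\}$. Fix $0<\delta_0\le\frac14$, and let $\mathcal P_{\rm bin}$ consist of all laws of $\Theta_i$ for which $\mu$ and $\kappa$ lie in $[\delta_0,1-\delta_0]$. Define

$$c_J=\frac{m!}{k!\,m^{k+1}}\prod_{j\in J}\frac{n_j!}{(n_j-m-1)!\,(k+1)!\,n_j^{k+1}}.$$

**THEOREM 3.** *Assume* (a) *and take $\mathcal P=\mathcal P_{\rm bin}$. Let $m$ be odd, let $L$ be fixed, and suppose that the number of clusters of size $m$ diverges. With $J=\{j:n_j>m\}$ and $\tau$ as in* (1.1),

$$B_n\sim\frac{c_J\,\tau!\,m(m-1)^{\tau-1}}{4^{(m-1)(L+1)-1}(N-n)^\tau}\ \max_{\delta_0\le\mu,\kappa\le1-\delta_0}\frac{\{\kappa(1-\kappa)\}^{L+1}}{\{\mu(1-\mu)\}^{\tau-L-1}\{1+(m-1)\kappa\}^{\tau+1}}.$$

*In particular, $nB_n\to1/48$ when every $n_i=3$.*

## 5. Technical arguments

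Conditions (a) and (b) are in force, $n$ is large, and all bounds are uniform on $\mathcal P$. We write $\|\cdot\|_q$ for the $L^q$ norm.

**5.1. Smoothness of the predictor.** Define

$$H=mT-(m-1)W,\qquad \rho(T,W)=1-W/H.$$

**LEMMA 1.** *For some $\delta>0$,* (2.3) *holds whenever $S$ is within $\delta$ of the set $\{s_0:\vartheta\in\Omega\}$. On this neighborhood, the derivatives of $A_n$ and $\rho_n$ of each order are bounded uniformly in $n$. At $\Lambda=0$ we have $A_n=0$, and $\rho_n-\rho$ and its derivatives in $(T,W)$ are $O(n^{-1})$. For every error vector $e$, $|G|\le Cn^2(1+\|e\|^3)$.*

*Proof.* For positive weights $w_i$, put

$$\Sigma(w)=n^{-1}\Big\{\sum_{i,j}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)'+\sum_iw_i\bar x_i\bar x_i'\Big\}.$$

Its quadratic form at $(t,v')'$ is at least $\|v\|^2/C_1+(\min_i w_i)(|t|-C_1\|v\|)_+^2$. Its least eigenvalue is therefore at least $c\min(1,\min_i w_i)$.

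Taking $w_i=n_i$ gives the matrix $n^{-1}\sum x_{ij}x_{ij}'$. It follows that $K=N+O(1)$ and

$$\mathrm{SSE}_1=(N-n)W-n\Lambda'M_1\Lambda,\qquad \mathrm{SSE}_2=NT-n\Lambda'M_2\Lambda,$$

for bounded matrices $M_1,M_2$ determined by the design. For small $\delta$, the truncations in (2.2) are thus inactive on the stated neighborhood. There $\hat\sigma_U^2$ and $\hat\sigma_V^2$ are quadratic polynomials in $S$ with bounded coefficients, and are bounded away from zero. At $\Lambda=0$ they are linear in $(T,W)$, with coefficients within $O(n^{-1})$ of those of $T-W$ and $W$.

With $\hat w_i=n_i(1-\hat\rho_i)$, we have

$$G=(1-\hat\rho_1)\,\bar x_1'\,\Sigma(\hat w)^{-1}\,\frac1n\Big\{\sum_{i,j}(x_{ij}-\bar x_i)e_{ij}+\sum_i\hat w_i\bar x_i\bar e_i\Big\}+\hat\rho_1\bar e_1.$$

Since $\hat w_i$ depends on $i$ only through $n_i$, this gives (2.3) with $\rho_n(S)=\hat\rho_1$, and the assertions about $A_n$ and $\rho_n$ follow. For arbitrary $e$,

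$$1/\hat w_i=1/n_i+\hat\sigma_U^2/\hat\sigma_V^2\le C(1+n^2\|e\|^2),$$

which gives the last bound. ∎

**5.2. Derivation of the expansion.** Let $|\phi|_*$ be the supremum on $\Omega$ of the absolute values of $\phi$ and its derivatives of order at most $2\tau+2$.

**LEMMA 2.** *Expansion* (2.6) *holds, with $|\psi_n|_*=O(1)$, $\psi_n\ge c>0$ and $\sum_\alpha|\phi_\alpha|_*=O(n^{-1})$.*

*Proof.* The Marcinkiewicz–Zygmund inequality gives $\|S-s_0\|_q=O(n^{-1/2})$ for every $q$. Hence the event $\|S-s_0\|>\delta$ has probability smaller than any power of $n^{-1}$. Let $G_*$ be obtained from (2.3) by replacing $A_n$ and $\rho_n$ with their Taylor polynomials of degree $2\tau+1$ at $s_0$. Lemma 1 and Hölder's inequality give $\|G-G_*\|_2=O(n^{-\tau-1})$. Thus

$$\mathrm{MSE}=E(G_*-U_1)^2+O(n^{-\tau-1}).$$

Substitute $S-s_0=n^{-1}\sum_j\xi_j$ and expand the square. The part containing no $\xi_j$ is

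$$\psi_n(\sigma)=\{1-\rho_n(s_0)\}^2\sigma_U^2+\rho_n(s_0)^2\sigma_V^2/m,$$

which has the stated properties. Every other term has the form

$$n^{-p}f(\sigma)\,E(\zeta\,\xi_{j_1}\cdots\xi_{j_p}),\qquad 1\le p\le4\tau+2. \tag{5.1}$$

Here each $\xi_j$ stands for one of its components, $|f|_*=O(1)$, and $\zeta$ is one of $1$, $\bar e_1$, $\bar e_1^2$, $U_1$ and $U_1\bar e_1$.

If an index other than 1 occurs exactly once, the term vanishes and we discard it. There remain $O(n^{\lfloor p/2\rfloor})$ index sequences of length $p$. The factors $n^{-p}$ of all remaining terms therefore sum to $O(n^{-1})$.

Call a remaining term *critical* if $\zeta$ contains $U_1$, the index 1 occurs at least $k$ times, and each $j\in J$ occurs at least $k+1$ times. This requires $p\ge\tau$. There are $O(n^{\lfloor(p-\tau)/2\rfloor})$ critical sequences of length $p$, so those with $p>\tau$ contribute $O(n^{-\tau-1})$. By the multinomial theorem, those with $p=\tau$ sum to $-2n^{-\tau}E(U_1\Psi)$.

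Each $\xi_j$ has degree at most two in the errors of cluster $j$, with coefficients affine in $\sigma$. A noncritical term containing $U_1$ thus has, apart from that factor, degree at most $2k-1<m$ in cluster 1, or degree at most $2k\le m$ in some cluster of $J$. It contains no saturated monomial.

Multiply out the noncritical terms and $-2n^{-\tau}E\{U_1(\Psi-\Psi^\circ)\}$, and remove $U_1$ by (2.4). Each term yields boundedly many monomials. Collecting them defines the $\phi_\alpha$ and gives the stated bound. ∎

**5.3. Proof of Theorem 1.** Allocate the clusters independently and uniformly to $2\tau+2$ groups. By Chebyshev's inequality, with probability tending to one each group has at least $cn$ clusters and satisfies (a) with a larger constant. Fix one such allocation. These properties survive deletion of the boundedly many clusters that appear in a given $f$.

Each $\hat\vartheta_p-\vartheta$ has mean zero and is a polynomial of degree at most two, with bounded coefficients, in its group's version of $S$. It is therefore $O(n^{-1/2})$ in every $L^q$. The same holds for $\tilde\vartheta-\vartheta$.

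Condition on $\tilde\vartheta$ and on the clusters appearing in $f$. The conditional mean of (2.7) is the Taylor polynomial of $f$ at $\tilde\vartheta$, evaluated at $\vartheta$. For the term indexed by $\alpha$, this gives

$$|E\hat f-Ef(\vartheta)|\le C|\phi_\alpha|_*\,n^{-\tau-1}.$$

Also, $\|\hat f\|_q\le C_q|\phi_\alpha|_*$. For $f=\psi_n$, the bias is $O(n^{-\tau-1})$ and $\|\hat f-\psi_n(\sigma)\|_q=O(n^{-1/2})$. Summing and applying Lemma 2, we obtain (2.8) and

$$\|\widetilde{\mathrm{MSE}}-\mathrm{MSE}\|_q=O(n^{-1/2}).$$

Since MSE is bounded away from zero, the event $\widetilde{\mathrm{MSE}}<n^{-1}$ has probability smaller than any power of $n^{-1}$. By Hölder's inequality, so is the $L^q$ norm of $\widetilde{\mathrm{MSE}}_+-\widetilde{\mathrm{MSE}}$. Finally, $E(U_1\Psi^\circ)=O(1)$. ∎

**5.4. The saturated term.** For a set $I$ of units in cluster $j$, write $\partial_{j,I}=\prod_{l\in I}\partial/\partial e_{jl}$. Let $\pi_n(y)$ be the value of

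$$\partial_{1,\{1,\dots,m\}}\prod_{j\in J}\Big(\sum_{|I|=m+1}\partial_{j,I}\Big)\Psi$$

when every $e_{jl}$ equals $y$. These derivatives annihilate unsaturated monomials, so $\Psi$ may be replaced here by $\Psi^\circ$.

**LEMMA 3.** (i) *If $m$ is odd, then $\pi_n$ does not depend on $y$, and $E(U_1\Psi^\circ)=\pi_n\,(EU^{m+1})^{\ell+1}$. With $T$ and $H$ evaluated at $s_0$,*

$$\pi_n=(-1)^{\tau+1}c_J\Big(\frac n{N-n}\Big)^{\tau}\frac{\tau!\,m(m-1)^{\tau-1}T}{H^{\tau+1}}+O(n^{-1}). \tag{5.2}$$

(ii) *If $m$ is even, then $\pi_n$ is a polynomial of degree $\ell+1$ whose leading coefficient is bounded away from zero.*

*Proof.* Put $D_1=-\{n/(N-n)\}\partial_W$ and $D_2=(n/N)\partial_T$, and let $e_{j+}=\sum_le_{jl}$. The part of $\xi_j\cdot\nabla$ that is quadratic in the errors is

$$Q_j=\Big(\sum_le_{jl}^2\Big)D_2-\Big\{\sum_l(e_{jl}-\bar e_j)^2\Big\}D_1.$$

Write $\equiv$ for equality after deleting monomials divisible by the square of a variable. Then $Q_j\equiv n_j^{-1}e_{j+}^2D_1$. For nonnegative integers $u$ and $v$ with $u+v=\tau$, Leibniz's rule gives

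$$(-\partial_W)^u\partial_T^v\rho=(-1)^{\tau+1}(\tau-1)!\,(m-1)^{u-1}m^v\,\frac{\tau(m-1)W+uH}{H^{\tau+1}}. \tag{5.3}$$

At $s_0$ all these derivatives have the same sign and are bounded away from zero.

(i) Here $\Psi$ has degree at most $m$ in cluster 1 and at most $m+1$ in each cluster of $J$. A saturated monomial is therefore multilinear and of top degree in each of these clusters. Its product with $U_1$ has mean $(EU^{m+1})^{\ell+1}$, and $\pi_n$ is the sum of the coefficients of such monomials. Since

$$\bar e_1Q_1^k\equiv m^{-k-1}e_{1+}^mD_1^k,\qquad Q_j^{k+1}\equiv n_j^{-k-1}e_{j+}^{m+1}D_1^{k+1},$$

that sum is $c_JD_1^\tau\rho_n(s_0)$. Lemma 1 and (5.3), with $v=0$, give (5.2).

(ii) Now the degree in each of the $\ell+1$ clusters exceeds the number of differentiations by at most one. Each cluster thus contributes a factor that is affine in $y$. Its slope is found by applying $\partial_+=\sum_l\partial/\partial e_{jl}$ to the part of top degree and summing the multilinear coefficients.

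Because $\partial_+Q_j=2e_{j+}D_2$, we have

$$\partial_+Q_j^{k+1}\equiv(m+2)\,n_j^{-k}\,e_{j+}^{m+1}D_1^kD_2,\qquad \partial_+(\bar e_1Q_1^k)\equiv m^{-k}\,e_{1+}^m\,D_1^{k-1}(D_1+mD_2).$$

The term in $A_n$ has degree at most $m$ in cluster 1, and contributes nothing to the slope there. The coefficient of $y^{\ell+1}$ is therefore

$$D_1^{k-1+k\ell}D_2^{\ell}(D_1+mD_2)\rho_n(s_0)$$

multiplied by a positive number that depends only on $m$ and the sizes of the clusters in $J$. The ratios $n/N$ and $n/(N-n)$ lie in $[1/C_1,1]$. By Lemma 1 and (5.3), the two derivatives in this expression have the same sign and are bounded away from zero. ∎

**5.5. Proof of Theorem 2.** Take $\ell=L$. The upper bound is Theorem 1.

For a finite signed measure $\nu$ on distributions, put $\nu^{(d)}=\int F^{\otimes d}\,\nu(dF)$. Suppose that $\nu^{(m)}=0$ and that, with $\beta$ fixed, $P_t=P+t\nu$ belongs to the class for $|t|\le1$. Clusters of size at most $m$ then have laws that do not depend on $t$. Since $m\ge2$, neither do $\mu$, $\sigma$ or the polynomial $\Psi^\circ$. Each of the $L$ larger clusters has a law that is affine in $t$.

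The mean of any integrable statistic is consequently a polynomial in $t$ of degree at most $L$. Apply this to $\widehat{\mathrm{MSE}}-\widetilde{\mathrm{MSE}}$, where $\widehat{\mathrm{MSE}}$ is an arbitrary estimator. By (2.8), the bias of $\widehat{\mathrm{MSE}}$ is such a polynomial plus

$$2n^{-\tau}E_t(e_{1,m+1}\Psi^\circ)+O(n^{-\tau-1}),$$

and the remainder does not depend on the estimator.

The unobserved draw makes the law of cluster 1 affine in $t$ as well. The last expectation is thus a polynomial of degree at most $L+1$, in which $t^{L+1}$ has coefficient

$$\Gamma(\nu)=\int e_{1,m+1}\Psi^\circ\;d\nu^{(m+1)}(z_1)\prod_{j\in J}d\nu^{(n_j)}(z_j),\qquad e_{jl}=z_{jl}-\mu.$$

By Chebyshev's theorem, a monic polynomial of degree $L+1$ has maximum modulus at least $2^{-L}$ on $[-1,1]$. Hence

$$B_n\ge2^{1-L}n^{-\tau}|\Gamma(\nu)|-O(n^{-\tau-1}). \tag{5.4}$$

It remains to choose $P$ and $\nu$. By solving a Vandermonde system, choose a signed measure $\lambda$ on $m+3$ points of $(-1,1)$, of total variation one, whose moments of orders $0,\dots,m$ and $m+2$ vanish and whose moment $\gamma$ of order $m+1$ does not. Let $F_{a,\theta}$ put masses $(1\pm\theta)/2$ at $a\pm h$. Let $\lambda_a$ be the image of $\lambda$ under $\theta\mapsto F_{a,\theta}$.

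For a polynomial $f$ on $\mathbb R^d$ of degree at most $m+2$, we claim that

$$\int f\,d\lambda_a^{(d)}=\gamma h^{m+1}\sum_{|I|=m+1}\partial_If(a,\dots,a). \tag{5.5}$$

Write $z_l=a+h\varepsilon_l$, where the $\varepsilon_l$ are independent signs with mean $\theta$. A monomial in the signs has mean $\theta^u$, where $u$ is its number of odd exponents. Integration against $\lambda$ retains only $u=m+1$. A monomial of degree at most $m+2$ with exactly $m+1$ odd exponents is a product of $m+1$ distinct signs. This proves (5.5).

Choose $h>0$ and distinct $a_0,\dots,a_{L+1}$ with every $a_u\pm h$ in $\mathcal I$. Take $\beta=\beta_0$ and

$$P=(1-\eta)P_0+\frac\eta{L+2}\sum_{u=0}^{L+1}|\lambda_{a_u}|,\qquad \nu_u=\frac\eta{L+2}\,\lambda_{a_u}.$$

Then $\nu_u^{(m)}=0$, and by (c), $P+t\nu_u$ belongs to the class for $|t|\le1$. The polynomial $e_{1,m+1}\Psi^\circ$ has degree at most $2k+2\le m+2$ in each cluster. Applying (5.5) to each cluster in turn gives

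$$\Gamma(\nu_u)=\Big(\frac{\eta\gamma h^{m+1}}{L+2}\Big)^{L+1}\pi_n(a_u-\mu).$$

Here $\mu$ and $\pi_n$ are determined by $P$ and the design, and do not depend on $u$.

If $m$ is odd, $|\pi_n|$ is bounded away from zero by Lemma 3(i). If $m$ is even, the leading coefficient of $\pi_n$ equals

$$\sum_u\frac{\pi_n(a_u-\mu)}{\prod_{v\ne u}(a_u-a_v)},$$

so Lemma 3(ii) shows that $\max_u|\pi_n(a_u-\mu)|$ is bounded away from zero. In both cases (5.4) gives the lower bound. ∎

**5.6. Proof of Theorem 3.** The class $\mathcal P_{\rm bin}$ satisfies (b). Put $\mathbf c=(E\Theta,\dots,E\Theta^m)$ and $\omega=EU^{m+1}$. By (2.8) and Lemma 3(i),

$$\mathrm{MSE}=E(\widetilde{\mathrm{MSE}})-2n^{-\tau}\pi_n\,\omega^{L+1}+O(n^{-\tau-1}). \tag{5.6}$$

The vector $\mathbf c$ ranges over a compact set $\mathcal C$. We now regard the constant $\pi_n$ as a known function $\pi_n[\mathbf c]$ on $\mathcal C$. It is bounded and Lipschitz, uniformly in $n$.

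We use the following facts about moments on $[0,1]$; see Skibinsky [16] and Dette and Studden [5, Chapter 1]. Given $\mathbf c$, the possible values of $E\Theta^{m+1}$ form a closed interval, of length $R(\mathbf c)$ say. On the boundary of the moment space, $R=0$. Interior points correspond one-to-one to canonical moments $(p_1,\dots,p_m)\in(0,1)^m$, with $p_1=\mu$ and $p_2=\kappa$, and

$$R(\mathbf c)=\prod_{l=1}^mp_l(1-p_l). \tag{5.7}$$

The upper endpoint of the interval is concave and upper semicontinuous in $\mathbf c$, and the lower is convex and lower semicontinuous. As they agree on the boundary, both are continuous everywhere. Since $\omega-E\Theta^{m+1}$ is a polynomial in $\mathbf c$, the values of $\omega$ also fill an interval of length $R(\mathbf c)$ with continuous endpoints.

For the lower bound, fix $\mathbf c$ and let $P_t$, for $|t|\le1$, be the segment joining two laws that attain these endpoints. Along it, $\omega$ is affine in $t$ with slope $R/2$. The law of $m$ binary observations is constant, so (5.4) applies with $\Gamma=\pi_n[\mathbf c](R/2)^{L+1}$. Thus

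$$n^\tau B_n\ge4^{-L}\max_{\mathcal C}\,|\pi_n[\mathbf c]|\,R(\mathbf c)^{L+1}-o(1). \tag{5.8}$$

For the upper bound, write the monic Chebyshev polynomial of the interval as $\omega^{L+1}-\sum_{u=0}^Lg_u(\mathbf c)\omega^u$. Its modulus on the interval is at most $2^{-2L-1}R^{L+1}$. The $g_u$ are polynomials in the endpoints, and hence are continuous on $\mathcal C$.

Estimate $E\Theta^l$ by averaging $Y_{i1}\cdots Y_{il}$ over the clusters of size $m$. Let $\hat{\mathbf c}$ be a point of $\mathcal C$ nearest to the resulting vector, and let $\hat\mu$ be its first component. Then $\hat{\mathbf c}-\mathbf c\to0$ in probability, uniformly on the class.

List $J$ as $j_1,\dots,j_L$, and put $\hat\omega_v=\prod_{l=1}^{m+1}(Y_{j_vl}-\hat\mu)$. Given $\hat{\mathbf c}$, these variables are independent and bounded, with common mean $\omega+O(|\hat\mu-\mu|)$. Consider the estimator

$$\widetilde{\mathrm{MSE}}-2n^{-\tau}\pi_n[\hat{\mathbf c}]\sum_{u=0}^Lg_u(\hat{\mathbf c})\prod_{v=1}^u\hat\omega_v.$$

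By (5.6) and uniform continuity, its bias is

$$2n^{-\tau}\pi_n[\mathbf c]\Big\{\omega^{L+1}-\sum_{u=0}^Lg_u(\mathbf c)\omega^u\Big\}+o(n^{-\tau}),$$

uniformly on the class. Hence (5.8) is an equality up to $o(1)$.

By (5.7), the largest value of $R$ for given $\mu$ and $\kappa$ is $4^{2-m}\mu(1-\mu)\kappa(1-\kappa)$. Substituting $T=\mu(1-\mu)$ and $H=T\{1+(m-1)\kappa\}$ into (5.2) gives the formula in the theorem.

For triples, $L=0$, $\tau=1$, $c_J=\frac23$ and $N-n=2n$. The maximum of $\kappa(1-\kappa)/(1+2\kappa)^2$ is $\frac1{12}$, attained at $\kappa=\frac14$. Therefore $nB_n\to\frac1{48}$. ∎
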